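\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\td}{\operatorname{td}}
\newcommand{\diag}{\operatorname{diag}}

\title{Large Generic Multi-Virus SIR Networks: Every Active State\\ Is Determined by $O(mn)$ Aggregated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies state reconstruction in the discrete-time model of Zhang, Gracy, Ba\c sar, and Par\'e, in which $m\ge2$ SIR viruses compete over $n$ nodes and a sensor reports only a weighted sum of the infection levels in its node. Their observability theorem requires distinct healing rates, a sensor in every node, and a population without susceptible individuals. We allow arbitrary healing rates and unknown susceptible levels. First, for generic (hence all-to-all) infection rates and any set of $q\ge 18mn^{2/3}$ sensors, we prove that $\lceil 70mn/q\rceil$ samples determine the current state of every active trajectory, that is, one with some infection and with susceptible individuals in all nodes. Under a step-size condition they also determine the initial state. This horizon is optimal up to a constant factor. Second, for contact graphs of any size that have self-loops and a sensor in every node, and for generic infection rates and measurement coefficients, we prove that $m+2$ samples determine almost every state, whereas $m+1$ samples fail on an open set of parameters and states. We also show that each virus always dies out exponentially, and we give the exact rate.
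\end{abstract}

\noindent\textbf{Keywords:} networked epidemic models, nonlinear observability

\section{Introduction}

Viruses that circulate together often cause the same symptoms. Routine surveillance then records how many people are ill, but neither which virus they carry nor how many people remain at risk. In this paper, we ask when these missing quantities can be recovered from the dynamics, and how many measurements this takes.

The networked susceptible-infected-recovered (SIR) model is well understood for one virus \citep{mei2017,hota2021}, and the observability of compartmental models is surveyed by \citet{cunniffe2020}. \citet{zhang2022} introduced a networked SIR model with $m$ competing viruses and one aggregated output per node. They showed that a virus decays exponentially if it is subcritical in a fully susceptible population. They also showed that $m$ samples determine the infection levels if the healing rates in each node are distinct and all susceptible levels are zero. The second hypothesis makes the model linear and decouples the nodes, since no transmission takes place. The extended version \citep{zhang2023} retains it and leaves nonzero susceptible levels as an open problem.

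For general systems of dimension $d$, a generic scalar output distinguishes all states after $2d+1$ samples \citep{aeyels1981,takens1981,sauer1991}, and almost all states after $d+1$ samples \citep{baranski2020}. These results, like the version with a fixed output by \citet{navarrete2018}, perturb the output or the dynamics within a large class of nonlinear functions. They do not apply to an epidemic model, whose form is fixed and in which only the rates and measurement coefficients can vary.

In this paper, we prove two observability theorems with unknown susceptible levels and arbitrary healing rates. The main one, Theorem~\ref{thm:all}, concerns generic infection rates and $q\ge18mn^{2/3}$ sensors, so it is a result for large all-to-all networks. It shows that $O(mn/q)$ samples determine the current state among all states with some infection and positive susceptible levels. No state in this class is excepted, and the order of the horizon is optimal. Theorem~\ref{thm:ae} covers networks of every size and sparsity, with self-loops, a sensor in each node, and generic infection rates and measurement coefficients. It gives the sharp horizon $m+2$ for almost every state. Neither theorem contains the result of \citet{zhang2022}, which holds for all infection rates; they treat the states that it leaves out. We also remove the subcriticality hypothesis from the convergence theorem of that paper.

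The proof of Theorem~\ref{thm:all} is a dimension count in the tradition of \citet{takens1981} and \citet{sauer1991}, carried out with transcendence degrees. The difficulty is that linear dependencies along a pair of trajectories can prevent the rates from influencing the outputs independently. The proof of Theorem~\ref{thm:ae} borrows an idea from the study of secant varieties \citep{casarotti2019,massarenti2022}: a second preimage places additional linear spaces in the image of a map.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, and $\rho(M)$ for the spectral radius of $M$. For fields $K\subset L$, $\td(L/K)$ is the transcendence degree. When two trajectories are compared, a bar marks the second one, and $\Delta w=\bar w-w$ for any quantity $w$. \emph{Generic} means outside a proper algebraic subset, and thus outside a closed set of measure zero.

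\section{Background}

This section recalls the model, states the questions we address, and collects three auxiliary results.

\subsection{System Model}

Let $s_i$, $x_i^k$, and $r_i=1-s_i-\sum_kx_i^k$ be the fractions of node $i\in[n]$ that are susceptible, infected with virus $k\in[m]$, and recovered. Let $\beta_{ij}^k$ be the infection rates, $\gamma_i^k$ the healing rates, and $h>0$ the sampling parameter. We absorb $h$ by setting $a_i^k=1-h\gamma_i^k$, $A^k=\diag(a_i^k)$, and $B^k=(h\beta_{ij}^k)$, and we write $B=(B^1,\dots,B^m)$. With the forces of infection $f^k[t]=B^kx^k[t]$, the model of \citet{zhang2022} is
\begin{subequations}\label{eq:model}
\begin{align}
s_i[t+1]&=s_i[t]\Big(1-\sum_{k=1}^m f_i^k[t]\Big),\label{eq:s}\\
x_i^k[t+1]&=a_i^kx_i^k[t]+s_i[t]f_i^k[t],\label{eq:x}\\
y_i[t]&=\sum_{k=1}^m c_i^kx_i^k[t].\label{eq:y}
\end{align}
\end{subequations}

\begin{assum}\label{as:one}
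We have $m\ge2$. For all $i,j,k$, we have $\beta_{ij}^k\ge0$, $\gamma_i^k>0$, and $c_i^k\in(0,1]$. For all $i$, we have $h\sum_{k,j}\beta_{ij}^k\le1$ and $h\sum_k\gamma_i^k\le1$.
\end{assum}

Such parameters are called \emph{admissible}; they satisfy $0<a_i^k<1$. The state is $z=(s,x)\in\mathbb R^{(m+1)n}$, and $F$ denotes the map $z[t]\mapsto z[t+1]$. The set
\[
\mathcal X=\Big\{z\ge0:\ s_i+\sum_kx_i^k\le1\text{ for all }i\Big\}
\]
is invariant under $F$ \citep[Section 2.1]{zhang2022}.

\begin{defn}
A state $z\in\mathcal X$ is \emph{active} if $x\ne0$ and $s_i>0$ for all $i$. We denote the set of active states by $\mathcal X_+$.
\end{defn}

The output $y_i$ is available at the nodes of a sensor set $\mathcal S\subset[n]$, with $q=|\mathcal S|$. By \emph{$T$ samples} we mean the values $y_i[t]$ with $i\in\mathcal S$ and $0\le t<T$. When $\mathcal S=[n]$, we collect them in the vector $\Phi_T(z[0])$.

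\subsection{Problem Formulation}

The parameters are known, while $s$ and $x$ are not. We consider the following questions.
\begin{enumerate}[label=(\roman*)]
\item Does every virus decay exponentially, and at what rate?
\item Can the outputs distinguish all active states, and how many samples does this require?
\item How many samples are required if a null set of states may be discarded?
\end{enumerate}

\subsection{Preliminaries}

\begin{lem}\label{lem:count}
Let $\Bbbk\subset E$ be finitely generated subfields of $\mathbb R$, and let the $mn^2$ entries of $B$ be algebraically independent over $\Bbbk$. If they satisfy $d$ affine equations with coefficients in $E$ and linearly independent linear parts, then $\td(E/\Bbbk)\ge d$.
\end{lem}
\begin{proof}
We have $mn^2\le\td(E(B)/\Bbbk)\le\td(E/\Bbbk)+mn^2-d$.
\end{proof}

\begin{lem}\label{lem:inj}
Under Assumption~\ref{as:one}, $F$ is injective on $\mathcal X$ if
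\begin{equation}\label{eq:step}
h\gamma_i^k\le\tfrac12\quad\text{and}\quad h\sum_{l,j}\beta_{ij}^l<\tfrac13\qquad\text{for all }i,k.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $F(z)=F(\bar z)$. Put $u_i^k=s_if_i^k$ and $U=\max_i\sum_k|\Delta u_i^k|$. Then $\Delta s_i=\sum_k\Delta u_i^k$ and $a_i^k\Delta x_i^k=-\Delta u_i^k$, so $|\Delta s_i|\le U$ and $|\Delta x_i^k|\le2U$. From $\Delta u_i^k=f_i^k\Delta s_i+\bar s_i\Delta f_i^k$ we obtain $U\le3U\max_ih\sum_{l,j}\beta_{ij}^l$. Hence $U=0$.
\end{proof}

\begin{lem}[{see \citealp[Proposition 7.16]{harris1992}}]\label{lem:deg}
Let $\Psi:\mathbb C^d\to\mathbb C^{d'}$ be a polynomial map whose differential is injective at some point. The closure $\mathcal Y$ of its image is an irreducible variety of dimension $d$. There are an integer $\deg\Psi\ge1$ and a dense Zariski-open set of smooth points of $\mathcal Y$, each of which has exactly $\deg\Psi$ preimages. If $\deg\Psi=1$, then $\Psi$ has a rational inverse on $\mathcal Y$.
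\end{lem}

\section{Healthy State Analysis}

\citet{zhang2022} prove exponential decay of virus $k$ under the condition $\rho(A^k+B^k)<1$. This short section shows that no condition is needed. For one virus on a strongly connected network, exponential decay is due to \citet[Theorem 1]{hota2021}. Each $s_i[t]$ is nonincreasing, so $s_\infty=\lim_ts[t]$ exists.

\begin{thm}\label{thm:decay}
Under Assumption~\ref{as:one}, let $z[0]\in\mathcal X$ and $x^k[0]\ne0$. Let $J$ be the set of nodes that virus $k$ ever infects, and let $M$ be the principal submatrix of $A^k+\diag(s_\infty)B^k$ on $J$. Then
\[
\lim_{t\to\infty}\|x^k[t]\|^{1/t}=\rho(M)<1 .
\]
\end{thm}
\begin{proof}
The sequence $x^k[t]$ is summable, because $r_i[t+1]-r_i[t]\ge(1-a_i^k)x_i^k[t]$. Its support never shrinks, and so equals $J$ from some time $t_0$ on. For $t\ge t_0$ we have $x_J^k[t+1]=M[t]x_J^k[t]$, where $M[t]$ decreases entrywise to $M$. Let $w\ge0$ be a left Perron vector of $M$. Then
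\[
w^\top x_J^k[t]\ge\rho(M)^{t-t_0}\,w^\top x_J^k[t_0],\qquad w^\top x_J^k[t_0]>0 .
\]
This gives the lower bound on the rate, and summability gives $\rho(M)<1$. For $t\ge t_1\ge t_0$ we have $x_J^k[t]\le M[t_1]^{t-t_1}x_J^k[t_1]$. The upper bound follows since $\rho(M[t_1])\to\rho(M)$.
\end{proof}

\section{State Observation Model}

In this section, we first treat all active states on large networks, and then almost all states on arbitrary networks with self-loops.

\subsection{Every Active State}

\begin{thm}\label{thm:all}
Fix admissible healing rates and measurement coefficients. The following holds for generic admissible $B$. Let $\mathcal S$ be any sensor set with $q\ge18mn^{2/3}$, and let
\[
T=\lceil70mn/q\rceil .
\]
If two trajectories that start in $\mathcal X_+$ produce the same $T$ samples, then they are in the same state at time $T-1$. If \eqref{eq:step} holds as well, then they have the same initial state.
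\end{thm}

\begin{proof}
The last assertion follows from the preceding one by Lemma~\ref{lem:inj}. Let $\Bbbk$ be the field generated over $\mathbb Q$ by all $a_i^k$ and $c_i^k$. It suffices to treat $B$ with algebraically independent entries over $\Bbbk$. Indeed, the set of $B$ for which the claim fails is semialgebraic by the Tarski--Seidenberg theorem. If it lies in a countable union of hypersurfaces, it has empty interior, and is then contained in a proper algebraic set \citep[Chapter 2]{bcr1998}.

Suppose that two active trajectories produce the same samples and that $z[t]\ne\bar z[t]$ for all $t<T$. Since $T\le70.5\,mn/q$, the hypothesis on $q$ gives
\begin{equation}\label{eq:q}
mT^2<q .
\end{equation}
All entries of $B$ are positive. By induction, $s_i[t]>0$ for all $i$ and $t$, since $s[t]>0$ implies $x_j^k[t]<1$ for all $j,k$ and hence $\sum_kf_i^k[t]<1$. If $x^k[0]\ne0$, then $f_i^k[t]>0$ for all $i$ and $t$. The same holds for the second trajectory. Subtracting the two copies of \eqref{eq:x} gives
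\begin{equation}\label{eq:diff}
\Delta x_i^k[t+1]=a_i^k\Delta x_i^k[t]+\Delta s_i[t]\,f_i^k[t]+\bar s_i[t]\,\Delta f_i^k[t].
\end{equation}
In particular, $\Delta x[t]$ and $\Delta x[t+1]$ cannot both vanish for $t<T$, as this would force $\Delta s[t]=0$.

\medskip\noindent\emph{Step 1: A bound on the total loss of algebraic independence.}
For each virus $k$, run through the list
\[
x^k[0],\ \bar x^k[0],\ x^k[1],\ \bar x^k[1],\ \dots,\ x^k[T-1],\ \bar x^k[T-1],
\]
and call a vector \emph{new} if it is not in the real span of its predecessors. Let $V_t^k$ be the span of the list up to time $t$, with $V_{-1}^k=\{0\}$. Let $\nu_t$ be the number of new vectors at time $t$, summed over the viruses, and put $d_t=\nu_0+\dots+\nu_t$. We call $t$ \emph{fresh} if $\nu_t>0$, and \emph{stale} otherwise. Time $0$ is fresh.

Express the other vectors of each list in terms of its new vectors, and let $\Lambda$ be the field generated over $\Bbbk$ by the coefficients. A list with $d$ new vectors contributes at most $d(2T-d)\le T^2$ coefficients, so $\td(\Lambda/\Bbbk)\le mT^2$.

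For each node $i$, let $K_{i,t}$ be the field generated over $\Lambda$ by the $2m+2$ initial values of the two trajectories at node $i$, together with the forces $f_i^k[\tau]$ and $\bar f_i^k[\tau]$ for all $k$ and all $\tau<t$. By \eqref{eq:model}, it contains both states of node $i$ up to time $t$. Hence, if $w$ is a $\Lambda$-linear combination of the list of virus $k$, then
\begin{equation}\label{eq:member}
w\in V_t^k\quad\Longrightarrow\quad w_i\in K_{i,t}\ \text{ and }\ (B^kw)_i\in K_{i,t+1}.
\end{equation}
Moreover, $K_{i,t+1}$ is generated over $K_{i,t}$ by the $\nu_t$ numbers $(B^kv)_i$, where $v$ is a new vector of virus $k$ at time $t$. We define the \emph{loss}
\[
\kappa_i(t)=\nu_t-\td(K_{i,t+1}/K_{i,t})\ge0 .
\]
The field generated by $K_{1,t+1},\dots,K_{n,t+1}$ contains the entries of the $d_t$ new vectors up to time $t$ and the entries of their images. These give $nd_t$ independent affine equations for $B$, so Lemma~\ref{lem:count} yields
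\begin{equation}\label{eq:predim}
\sum_{i=1}^n\big(\td(K_{i,t+1}/\Lambda)-d_t\big)\ge-mT^2>-q .
\end{equation}
Since $\td(K_{i,0}/\Lambda)\le2m+2$, the case $t=T-1$ gives
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\sum_{t<T}\kappa_i(t)<(2m+2)n+q .
\end{equation}

\medskip\noindent\emph{Step 2: There are fewer than $2n/q+2$ stale times.}
Suppose that there are $\sigma\ge1$ stale times, and let $t\ge1$ be the last one. Let $\delta\ge1$ be the dimension of the span of $\Delta x[0],\dots,\Delta x[t]$ in $\mathbb R^{mn}$. Let $L_i$ be the field generated over $\Lambda$ by the $i$-th entries of the $d_t$ new vectors up to time $t$, so that $\td(L_i/\Lambda)\le d_t$.

If $i\in\mathcal S$, the equations $\Delta y_i[\tau]=0$ for $\tau\le t$ are $\Lambda$-linear relations among these entries. The coefficients of the $\tau$-th relation are the coordinates of $\Delta x[\tau]$, multiplied by the nonzero numbers $c_i^k$. The relations therefore have rank $\delta$, and $\td(L_i/\Lambda)\le d_t-\delta$.

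For $\tau<t$, put $u_i^k[\tau]=x_i^k[\tau+1]-a_i^kx_i^k[\tau]\in L_i$. By \eqref{eq:model},
\begin{equation}\label{eq:force}
f_i^k[\tau]=\frac{u_i^k[\tau]}{s_i[0]-U_i[\tau]},\qquad U_i[\tau]=\sum_{\tau'<\tau}\sum_lu_i^l[\tau'],
\end{equation}
and likewise for the second trajectory. As $t$ is stale, $K_{i,t+1}=K_{i,t}=L_i(s_i[0],\bar s_i[0])$. Thus \eqref{eq:predim} gives $2n-\delta q>-q$, that is, $\delta<2n/q+1$.

It remains to show that $\sigma\le\delta+1$. Suppose not. Whenever a virus has two new vectors at time $\tau$, the vector $\Delta x[\tau]$ is independent of its predecessors. This happens at most $\delta$ times before $t$, while at least $\delta+1$ times before $t$ are stale. Hence $\dim V_{t-1}^k<t$ for every $k$.

Choose $k$ with $x^k[0]\ne0$. There is then a nontrivial relation $\sum_{\tau<t}\ell_\tau x^k[\tau]=0$, and we may take $\ell_\tau\in\Lambda$. Applying $B^k$ and using \eqref{eq:force}, we see that $s_i[0]$ is a zero of the rational function
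\[
X\longmapsto\sum_{\tau<t}\frac{\ell_\tau u_i^k[\tau]}{X-U_i[\tau]} .
\]
This function is nonzero, because the $u_i^k[\tau]$ are positive and the $U_i[\tau]$ are strictly increasing in $\tau$. So $s_i[0]$ is algebraic over $L_i$, and by the same argument so is $\bar s_i[0]$. The left side of \eqref{eq:predim} is then at most $-\delta q\le-q$, a contradiction.

\medskip\noindent\emph{Step 3: If $t\le T-7$ is fresh, then $\sum_i\sum_{\tau=t}^{t+5}\kappa_i(\tau)\ge q/3$.}
Suppose that this sum is smaller. Let $G$ be the set of nodes with no loss at the times $t,\dots,t+5$, and let $g=n-|G|<q/3$. For $i\in G$ and such a time $\tau$, the $\nu_\tau$ generators of $K_{i,\tau+1}$ are algebraically independent over $K_{i,\tau}$. The formal partial derivative with respect to any one of them is therefore a derivation of $K_{i,\tau+1}$ that vanishes on $K_{i,\tau}$.

\smallskip\noindent\emph{(a) Constraints imposed by one sensor.}
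Since $g<q$, we can fix $i\in G\cap\mathcal S$. Let $v$ be a new vector of virus $l$ at a time $\tau\in[t,t+5]$, and let $\mu$ and $\bar\mu$ be its coefficients in $x^l[\tau]$ and $\bar x^l[\tau]$. Differentiating $\Delta y_i[\tau+1]=0$ with respect to $(B^lv)_i$ gives $\bar s_i[\tau]\bar\mu=s_i[\tau]\mu$. This excludes $v=\bar x^l[\tau]$, for which $(\mu,\bar\mu)=(0,1)$. Hence $v=x^l[\tau]$, and
\begin{equation}\label{eq:alpha}
\bar x^l[\tau]-\alpha_\tau x^l[\tau]\in V_{\tau-1}^l,\qquad\alpha_\tau=s_i[\tau]/\bar s_i[\tau]\in\Lambda .
\end{equation}
The generators at time $\tau$ at any node $j\in G$ are thus the forces $f_j^l[\tau]$ for which $x^l[\tau]$ is new. We write $\partial_{j,\tau}^l$ for the corresponding derivations. By \eqref{eq:model},
\begin{equation}\label{eq:kill}
\begin{gathered}
\partial_{j,\tau}^l\,s_j[\tau+1]=-s_j[\tau],\\
\text{for }l'\ne l,\ \partial_{j,\tau}^l\text{ annihilates }x_j^{l'},\bar x_j^{l'}\text{ up to time }\tau+1\text{ and }f_j^{l'},\bar f_j^{l'}\text{ up to time }\tau .
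\end{gathered}
\end{equation}

If $x^l[\tau]$ is new and $\tau\le t+4$, then
\[
\partial_{i,\tau}^l\,x_i^l[\tau+1]=\partial_{i,\tau}^l\,\bar x_i^l[\tau+1]=s_i[\tau]\ne0 .
\]
By \eqref{eq:member}, $x^l[\tau+1]$ is new as well. Applying $\partial_{i,\tau}^l$ to the $i$-th entry of \eqref{eq:alpha} at time $\tau+1$ gives $\alpha_{\tau+1}=1$. Now fix a virus $k$ for which $x^k[t]$ is new. Then $x^k[\tau]$ is new for all $\tau\in[t,t+5]$, and $\alpha_\tau=1$ for $t<\tau\le t+5$. Consequently,
\begin{equation}\label{eq:old}
\Delta x^l[\tau]\in V_{\tau-1}^l\qquad\text{for all }l\in[m]\text{ and }t+1\le\tau\le t+5 .
\end{equation}

We also claim that every virus $l$ present in either trajectory has a new vector at time $t+2$. This was just shown if it has one at time $t+1$. Otherwise $l\ne k$, and $f_i^l[t+1]$ and $\bar f_i^l[t+1]$ are $\Lambda$-combinations of earlier forces of virus $l$. Using \eqref{eq:kill} and $\partial_{i,t}^k\,\bar s_i[t+1]=-\alpha_t\bar s_i[t]=-s_i[t]$, we obtain
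\[
\partial_{i,t}^k\,x_i^l[t+2]=-s_i[t]f_i^l[t+1],\qquad
\partial_{i,t}^k\,\bar x_i^l[t+2]=-s_i[t]\bar f_i^l[t+1].
\]
One of these is nonzero, whereas $\partial_{i,t}^k$ annihilates the $i$-th entries of the list of virus $l$ up to time $t+1$. This proves the claim.

\smallskip\noindent\emph{(b) The two trajectories have equal forces on $G$.}
Let $j\in G$ be arbitrary, and let $t+1\le\tau\le t+4$. By \eqref{eq:old} and \eqref{eq:member}, both $\Delta x_j^k[\tau+1]$ and $\Delta f_j^k[\tau]$ lie in $K_{j,\tau}$. Applying $\partial_{j,\tau}^k$ to \eqref{eq:diff} therefore gives $\Delta s_j[\tau]=0$.

Next let $\tau\in\{t+2,t+3\}$ and $l\ne k$. Equation \eqref{eq:diff} now reads
\[
\Delta x_j^l[\tau+1]=a_j^l\Delta x_j^l[\tau]+s_j[\tau]\Delta f_j^l[\tau].
\]
By \eqref{eq:old}, $\Delta x_j^l[\tau+1]$ is a $\Lambda$-combination of infection levels of virus $l$ at node $j$ up to time $\tau$. Similarly, $\Delta f_j^l[\tau]$ is a $\Lambda$-combination of its forces up to time $\tau-1$. Applying $\partial_{j,\tau-1}^k$ and using \eqref{eq:kill} gives $s_j[\tau-1]\Delta f_j^l[\tau]=0$. Finally, $\Delta s_j[\tau]=\Delta s_j[\tau+1]=0$ and \eqref{eq:s} give $\sum_{l=1}^m\Delta f_j^l[\tau]=0$. Hence $\Delta f_j^l[\tau]=0$ for every $l$, including $l=k$.

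\smallskip\noindent\emph{(c) This is incompatible with generic infection rates.}
Put $\tau=t+2$, $v^l=\Delta x^l[\tau]$, and $w^l=\Delta x^l[\tau+1]$. By (b),
\[
(B^lv^l)_j=(B^lw^l)_j=0,\qquad w_j^l=a_j^lv_j^l\qquad(j\in G).
\]
The field $\Bbbk(v^l,w^l)$ has transcendence degree at most $n+g$ over $\Bbbk$. If $v^l$ and $w^l$ were linearly independent, Lemma~\ref{lem:count} would give $2(n-g)\le n+g$, contrary to $g<n/3$. Likewise, a nonzero vector $u$ cannot satisfy $u_j=(B^lu)_j=0$ for all $j\in G$, since Lemma~\ref{lem:count} would then give $n-g\le g$. Thus $v^l=0$ implies $w^l=0$, and $v^l\ne0$ implies that $v_j^l\ne0$ for some $j\in G$. In both cases $w^l=\theta_lv^l$ with $\theta_l\in\Bbbk$.

Let $m'$ be the number of viruses with $v^l\ne0$. We have $m'\ge1$, because $\Delta x[\tau]$ and $\Delta x[\tau+1]$ do not both vanish, and $\nu_\tau\ge m'$ by (a). At every node $j$, equation \eqref{eq:diff} becomes
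\begin{equation}\label{eq:last}
(\theta_l-a_j^l)v_j^l=\Delta s_j[\tau]\,f_j^l[\tau]+\bar s_j[\tau]\,(B^lv^l)_j .
\end{equation}
Split the complement of $G$ into the set $D$ on which $\Delta s_j[\tau]\ne0$ and the remaining set $H$. For $j\in D$, equations \eqref{eq:last}, \eqref{eq:old}, and \eqref{eq:member} show that $f_j^l[\tau]\in K_{j,\tau}$ for all $l$. Hence $\kappa_j(\tau)=\nu_\tau\ge m'$. Each node of $H$ has a loss of at least one. The sum under consideration is therefore at least $m'|D|+|H|$.

Let $E$ be the field generated over $\Bbbk$ by the entries of all $v^l$ and by the numbers $\bar s_j[\tau]$, $j\in H$. Each sensor $j$ imposes the relation $\sum_lc_j^lv_j^l=0$, so $\td(E/\Bbbk)\le m'n-q+|H|$. By (b) and \eqref{eq:last}, $(B^lv^l)_j\in E$ for all $j\notin D$. Lemma~\ref{lem:count} gives
\[
m'(n-|D|)\le m'n-q+|H| .
\]
Thus $m'|D|+|H|\ge q$, a contradiction.

\medskip\noindent\emph{Step 4: Conclusion.}
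Scan the times $0,\dots,T-7$, and start an interval of six consecutive times at each fresh time that is not yet covered. This produces $W$ disjoint intervals. Step 3 and \eqref{eq:budget} give $W<6(m+1)n/q+3$. Every time up to $T-7$ is stale or covered, so Step 2 gives
\[
T<6+6W+\frac{2n}q+2<(36m+38)\frac nq+26\le\frac{68mn}q .
\]
This contradicts the choice of $T$.
\end{proof}

\begin{rem}
The horizon is optimal up to a constant factor. Since $\det DF(0)\ne0$, the polynomial map $F^{T-1}$ is injective on some open subset of $\mathcal X_+$. If $T$ samples determine $z[T-1]$, they define a continuous injection of this subset into $\mathbb R^{qT}$. Hence $qT\ge(m+1)n$, while Theorem~\ref{thm:all} uses $qT\le71mn$ measurements. With a sensor in every node, $70m$ samples suffice once $n\ge(18m)^3$. The constants have not been optimized.
\end{rem}

\begin{rem}
Restrictions on the states and on $B$ are unavoidable. If $x=0$, the susceptible levels leave no trace in the output. If $s=0$, two viruses with the same healing rate at a node cannot be separated there, whatever $B$ is. Two viruses with identical parameters cannot be separated at any state.
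\end{rem}

\subsection{Almost Every State}

We now let $\mathcal S=[n]$. For each virus, fix a contact graph that has a self-loop at every node and is otherwise arbitrary. Let $\mathcal P$ be the linear space of parameters $p=(B,c)$ in which each $B^k$ is supported on the graph of virus $k$. We begin with a single node that measures only the first virus. Complex states and inadmissible parameters are used as auxiliary objects.

\begin{lem}\label{lem:node}
Let $n=1$ and $c=(1,0,\dots,0)$. Let $a^1,\dots,a^m$ be arbitrary, and let $B^k=b^k$ be distinct positive numbers. There is $z_*\in\mathbb C^{m+1}$, with output $y_*=\Phi_{m+2}(z_*)$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $y_*[0]\ne0$, the matrix $D\Phi_{m+1}(z_*)$ is invertible, and $z_*$ is the only preimage of $\Phi_{m+1}(z_*)$ in $\mathbb C^{m+1}$;
\item there is no $w\ne0$ such that $y_*+\zeta w$ lies in the image of $\Phi_{m+2}$ for all small $\zeta\in\mathbb C$.
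\end{enumerate}
\end{lem}
\begin{proof}
Here $y=x^1$. Wherever the denominators are nonzero, \eqref{eq:model} gives
\begin{equation}\label{eq:invert}
s[t]=\frac{y[t+1]/y[t]-a^1}{b^1},\qquad
\varphi_t:=1-\frac{s[t+1]}{s[t]}-b^1y[t]=\sum_{k=2}^mb^kx^k[0]\,\pi_t^k,
\end{equation}
where $\pi_t^k=\prod_{\tau<t}(a^k+b^ks[\tau])$. We regard $s[t]$, $\varphi_t$, and $\pi_t^k$ as rational functions of $y$. Call $y$ \emph{regular} if $y[0],\dots,y[m]$, $s[0],\dots,s[m-1]$, and $\det(\pi_t^k)_{0\le t\le m-2,\,2\le k\le m}$ are all nonzero. For regular $y$, the equations \eqref{eq:invert} with $t\le m-2$ determine exactly one state. This state produces $y[0],\dots,y[m]$ and depends holomorphically on them, so (a) holds at every state with a regular output. The equation with $t=m-1$ shows that a regular output satisfies
\[
\det\big(\varphi_t,\pi_t^2,\dots,\pi_t^m\big)_{0\le t\le m-1}=0 .
\]

Substitute $y[0]=\eta_0$ and $y[t]=\varepsilon^{-2^t}\eta_t$ for $1\le t\le m+1$. Divide row $t$ by $y[t]$, multiply the last $m-1$ columns by $y[0]$, and call the resulting determinant $P_\varepsilon(\eta)$. With $\theta_k=b^k/b^1$, its entries are
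\begin{align*}
\frac{y[0]\pi_t^k}{y[t]}&=\prod_{\tau<t}\Big(\theta_k+(a^k-\theta_ka^1)\frac{y[\tau]}{y[\tau+1]}\Big),\\
\frac{\varphi_t}{y[t]}&=\frac1{y[t]}-b^1-\frac{y[t+2]-a^1y[t+1]}{y[t+1]\,(y[t+1]-a^1y[t])} .
\end{align*}
They are holomorphic in $(\varepsilon,\eta)$ near $\varepsilon=0$ and any $\eta$ with nonzero entries. At $\varepsilon=0$, the last $m-1$ columns become $(\theta_k^t)_t$. Write $Q(\lambda)=\prod_{k\ge2}(\lambda-\theta_k)=\sum_{t=0}^{m-1}e_t\lambda^t$. All $e_t$ are nonzero because $\theta_k>0$, and $Q(1)\ne0$ because $b^k\ne b^1$. Up to a nonzero Vandermonde factor,
\[
P_0(\eta)=\frac{e_0}{\eta_0}-\sum_{t=0}^{m-1}e_t\frac{\eta_{t+2}}{\eta_{t+1}^2}-b^1Q(1).
\]
Choose $\eta^*$ with nonzero entries so that each of the first $m+1$ terms equals $b^1Q(1)/(m+1)$. This is done by choosing $\eta_0^*$, setting $\eta_1^*=1$, and solving for $\eta_2^*,\dots,\eta_{m+1}^*$ in turn.

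No line through $\eta^*$ lies in $\{P_0=0\}$. Indeed, along $\eta_t=\eta_t^*(1+v_t\zeta)$ the equation reads
\[
\frac1{1+v_0\zeta}+\sum_{t=1}^m\frac{1+v_{t+1}\zeta}{(1+v_t\zeta)^2}=m+1 .
\]
Suppose that some $v\ne0$ occurs among $v_0,\dots,v_m$. The terms with $v_t=v$ vanish at infinity, have no pole other than $-1/v$, and are the only terms with a pole there. Their sum must then vanish identically, although each equals $1$ at $\zeta=0$. Hence $v_0=\dots=v_m=0$, and then also $v_{m+1}=0$.

For small $\varepsilon\ne0$, the values $\eta_0^*,\dots,\eta_m^*$ define regular data, and hence a state $z_\varepsilon$ satisfying (a). The function $P_\varepsilon$ is affine in $\eta_{m+1}$, with a coefficient that is nonzero at $\varepsilon=0$. So the rescaled output of $z_\varepsilon$ tends to $\eta^*$. If (b) failed along a sequence $\varepsilon\to0$, then $P_\varepsilon$ would vanish on a line through this rescaled output. Normalizing the directions and passing to a subsequence would give a line through $\eta^*$ on which $P_0$ vanishes. Thus $z_*=z_\varepsilon$ satisfies (a) and (b) for small $\varepsilon$.
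\end{proof}

\begin{thm}\label{thm:ae}
Fix any $n\ge1$, any admissible healing rates, and any contact graphs with self-loops at all nodes. Let $\mathcal S=[n]$. For generic $(p,z)\in\mathcal P\times\mathbb R^{(m+1)n}$, the state $z$ is the only point of $\mathbb R^{(m+1)n}$ that produces its $m+2$ samples. It is a rational function of $p$ and of these samples.
\end{thm}
\begin{proof}
We work over $\mathbb C$. Let $\Psi(p,z)=(p,\Phi_{m+2}(p,z))$, and let $\Psi'$ be the same map with the last sample omitted. Let $p_*$ be the parameter with $B^k=b^kI$, for distinct positive $b^k$, and with $c_i=(1,0,\dots,0)$ for all $i$. At $p_*$ the nodes are decoupled. We choose $z_*$ node by node from Lemma~\ref{lem:node}.

By part (a) of that lemma, $\Psi'$ maps a neighborhood $\mathcal U$ of $(p_*,z_*)$ biholomorphically onto a ball $\Omega$. Thus $\Gamma=\Psi(\mathcal U)$ is the graph of a holomorphic function on $\Omega$. By Lemma~\ref{lem:deg}, it suffices to show that $\deg\Psi=1$.

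Suppose not. Then there are $(p_j,z_j)\to(p_*,z_*)$ and $\bar z_j\ne z_j$ such that $o_j=\Psi(p_j,z_j)=\Psi(p_j,\bar z_j)$ is a smooth point of the closure $\mathcal Y$ of the image. Near $o_j$, the manifolds $\Gamma\subset\mathcal Y$ have the same dimension, and hence coincide.

We first show that the infection levels along the trajectories of $\bar z_j$ are bounded up to time $m+1$. Fix $i$ and $k$. The dynamics do not depend on $c$. Adding $\zeta$ to $c_i^k$ while keeping $\bar z_j$ fixed therefore traces a line
\[
o_j+\zeta(\mathbf e,w_j)\subset\mathcal Y .
\]
Here $\mathbf e$ is the coordinate vector of $c_i^k$, and $w_j$ equals $(\bar x_i^k[0],\dots,\bar x_i^k[m+1])$ at node $i$ and is zero elsewhere. The line lies in $\Gamma$ for small $\zeta$. By the identity theorem and the convexity of $\Omega$, it lies in $\Gamma$ as long as its projection stays in $\Omega$. If the $w_j$ were unbounded, we could normalize the directions and pass to a limit. This would give $w\ne0$, supported at node $i$, with $\Psi(p_*,z_*)+\zeta(0,w)\in\Gamma$ for all small $\zeta$. That contradicts Lemma~\ref{lem:node}(b).

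It follows from this bound and \eqref{eq:y} that $\bar x_i^1[0]$ tends to $y_{*,i}[0]\ne0$. Hence
\[
\bar s_i[0]=\frac{\bar x_i^1[1]-a_i^1\bar x_i^1[0]}{(B^1\bar x^1[0])_i}
\]
is bounded too. A subsequence of $\bar z_j$ thus converges, and its limit is $z_*$ by Lemma~\ref{lem:node}(a). Eventually both $(p_j,z_j)$ and $(p_j,\bar z_j)$ lie in $\mathcal U$, where $\Psi'$ is injective. This is a contradiction.
\end{proof}

\begin{rem}
The unknown susceptible levels add one dimension per node, which accounts for one sample beyond the $m$ used by \citet{zhang2022}. The proof shows that $m+1$ samples generically leave finitely many candidates for the state, and that one more sample selects the true one. The next section shows that this last sample cannot be omitted.
\end{rem}

\section{Examples}

In this section, we give two exact constructions of states that the outputs do not separate.

\begin{prop}\label{prop:sharp}
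In the setting of Theorem~\ref{thm:ae}, there is a nonempty open set of pairs $(p,z)$, with $p$ admissible and $z\in\mathcal X_+$, for which another active state produces the same $m+1$ samples.
\end{prop}
\begin{proof}
Consider first one node, with distinct $b^k>0$ of sum less than $1$. Put $\lambda_k(s)=a^k+b^ks$ and $\xi^k=c^kx^k$. As $\varepsilon\to0$, the map $\varepsilon^{-1}\Phi_{m+1}(s,\varepsilon x)$ tends to
\[
\hat\Phi(s,\xi)=\Big(\sum_k\xi^k\lambda_k(s)^t\Big)_{0\le t\le m}.
\]
Fix $s\in(0,1)$ for which the $\lambda_k(s)$ are distinct. For $\xi>0$ and $\bar s$ near $s$, a unique $\bar\xi>0$ makes the first $m$ entries of $\hat\Phi(s,\xi)$ and $\hat\Phi(\bar s,\bar\xi)$ agree. Combining the entries with the coefficients of $\prod_l(\lambda-\lambda_l(\bar s))$ shows that the last entries differ by $(s-\bar s)R_\xi(\bar s)$, where
\[
R_\xi(\bar s)=\sum_k\xi^kb^k\prod_{l\ne k}\big(\lambda_k(s)-\lambda_l(\bar s)\big).
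\]
Therefore a simple root $\bar s\ne s$ of $R_\xi$ near $s$ gives a second preimage at which $D\hat\Phi$ is invertible.

For $\xi>0$, the polynomial $R_\xi$ has degree exactly $m-1$. The products $\prod_{l\ne k}(\lambda_k(s)-\lambda_l(s))$ take both signs, so there are $\xi_0,\xi_1>0$ with $R_{\xi_0}(s)>0>R_{\xi_1}(s)$. The function $\vartheta=R_{\xi_0}/(R_{\xi_0}-R_{\xi_1})$ takes values in $(0,1)$ near $s$. It is not constant, since no $R_\xi$ with $\xi>0$ vanishes identically. Choose $\bar s\ne s$ close to $s$ with $\vartheta'(\bar s)\ne0$. Then $\bar s$ is a simple root of $R_\xi$ for $\xi=(1-\vartheta(\bar s))\xi_0+\vartheta(\bar s)\xi_1$.

Make this choice at each node of the decoupled network $B^k=b^kI$, with any $c_i^k\in(0,1)$. The map $\varepsilon^{-1}\Phi_{m+1}(p,s,\varepsilon x)$ is polynomial in $(\varepsilon,p,s,x)$. By the implicit function theorem, the second preimage persists for all small $\varepsilon>0$ and all nearby $(p,s,x)$. These include an open set of admissible parameters and active states.
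\end{proof}

\begin{exmp}
If \eqref{eq:step} fails, two trajectories can merge unobserved, even with distinct healing rates. Take $h=1$, $n=4$, $m=2$, and
\[
A^1=\tfrac1{10}\diag(1,1,9,9),\qquad A^2=\tfrac1{10}\diag(9,9,1,1),\qquad c_i^k=a_i^k .
\]
Obtain $B^1$ from $\frac1{40}\mathbf 1\mathbf 1^\top$ by adding $\frac15$ in the positions $(1,2)$, $(2,1)$, $(3,2)$, $(4,1)$. Obtain $B^2$ in the same way from the positions $(1,4)$, $(2,3)$, $(3,4)$, $(4,3)$. These parameters are admissible. For $e=(1,-1,1,-1)^\top$ and $v^k=(A^k)^{-1}e$, we have $B^1v^1=B^2v^2=-2e$. At $s=\frac12\mathbf 1$, replacing $(x^1,x^2)$ by $(x^1+\zeta v^1,\,x^2-\zeta v^2)$ changes neither $y[0]$ nor $z[1]$. Hence a segment of active initial states produces the same output for all time.
\end{exmp}

\section{Conclusion}

This paper has studied the competitive multi-virus SIR model with unknown susceptible levels and arbitrary healing rates. For generic infection rates and at least $18mn^{2/3}$ sensors, we have shown that $O(mn)$ aggregated measurements determine the current state of every active trajectory, which is the optimal order. For any graphs with self-loops, sensors in all nodes, and generic infection rates and measurement coefficients, we have found the sharp horizon $m+2$ for almost every state. We have not determined the best constant in Theorem~\ref{thm:all}, nor whether every active state can be recovered on small or sparse generic networks.

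\begin{thebibliography}{99}
\bibitem[Aeyels(1981)]{aeyels1981}
Aeyels, D. (1981). Generic observability of differentiable systems. \emph{SIAM Journal on Control and Optimization}, 19(5), 595--603.

\bibitem[Bara\'nski et~al.(2020)]{baranski2020}
Bara\'nski, K., Gutman, Y., and \'Spiewak, A. (2020). A probabilistic Takens theorem. \emph{Nonlinearity}, 33. arXiv:1811.05959.

\bibitem[Bochnak et~al.(1998)]{bcr1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Casarotti and Mella(2019)]{casarotti2019}
Casarotti, A. and Mella, M. (2019). From non defectivity to identifiability. arXiv:1911.00780.

\bibitem[Cunniffe et~al.(2020)]{cunniffe2020}
Cunniffe, N., Hamelin, F., Iggidr, A., Rapaport, A., and Sallet, G. (2020). Observability, identifiability and epidemiology: A survey. arXiv:2011.12202.

\bibitem[Harris(1992)]{harris1992}
Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.

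\bibitem[Hota et~al.(2021)]{hota2021}
Hota, A.R., Godbole, J., and Par\'e, P.E. (2021). A closed-loop framework for inference, prediction, and control of SIR epidemics on networks. \emph{IEEE Transactions on Network Science and Engineering}, 8(3), 2262--2278.

\bibitem[Massarenti and Mella(2022)]{massarenti2022}
Massarenti, A. and Mella, M. (2022). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

\bibitem[Mei et~al.(2017)]{mei2017}
Mei, W., Mohagheghi, S., Zampieri, S., and Bullo, F. (2017). On the dynamics of deterministic epidemic propagation over networks. \emph{Annual Reviews in Control}, 44, 116--128.

\bibitem[Navarrete and Viswanath(2018)]{navarrete2018}
Navarrete, R. and Viswanath, D. (2018). Prevalence of delay embeddings with a fixed observation function. arXiv:1806.07529.

\bibitem[Sauer et~al.(1991)]{sauer1991}
Sauer, T., Yorke, J.A., and Casdagli, M. (1991). Embedology. \emph{Journal of Statistical Physics}, 65, 579--616.

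\bibitem[Takens(1981)]{takens1981}
Takens, F. (1981). Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Mathematics 898, 366--381. Springer.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Zhang, C., Gracy, S., Ba\c sar, T., and Par\'e, P.E. (2022). A networked competitive multi-virus SIR model: Analysis and observability. arXiv:2204.00708.

\bibitem[Zhang et~al.(2023)]{zhang2023}
Zhang, C., Gracy, S., Ba\c sar, T., and Par\'e, P.E. (2023). Analysis, control, and state estimation for the networked competitive multi-virus SIR model. arXiv:2305.09068.
\end{thebibliography}

\end{document}
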